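# From Clicks to Whole Images: The Cost of Making Conformal Mask Sets Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal instance segmentation answers each click with a short list of masks, one of which is likely to have Intersection-over-Union (IoU) at least $\tau$ with the clicked object. Masks returned for different clicks need not fit together. We ask how many whole-image segmentations, each made of disjoint masks, are needed to keep the guarantee. Suppose there are $s\ge2$ masks per click and $m$ segmentations, and the IoU target is lowered to $\theta\in[1/2,\tau)$. For all large $m$, we determine the worst-case loss of coverage up to absolute constants. It is $\Theta(s/m)$ when $\theta\le 2\tau-1$ and $\Theta\big(s/(m(\tau-\theta))\big)$ as soon as $\theta>2\tau-1$. Neither rate depends on the resolution or the number of objects. At $\theta=\tau$, no fixed number of segmentations suffices. A parameter-free painting algorithm attains the second rate at all thresholds, and under Unique Games hardness no polynomial-time algorithm improves on that rate.

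## 1 INTRODUCTION

Lu, Kluger, Bates and Wang (2026) construct conformal prediction sets for point queries. For a random click, their set contains a mask close to the clicked object with probability at least $1-\alpha$. They observe that a whole image can be handled by querying every pixel. This gives a valid list at each pixel, but the masks in different lists may overlap arbitrarily. A field map or a cell count requires a segmentation, in which each pixel belongs to at most one object.

Their experiments include both situations. Each watershed or Cellpose threshold segments the whole image, so those prediction sets come from a few segmentations. Segment Anything (Kirillov et al., 2023) answers each click separately and offers no such consistency. This suggests a question: *can short, valid lists for individual clicks always be assembled into a short, valid list of whole-image segmentations?*

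One could color the masks so that overlapping masks receive different colors. However, the number of colors is unbounded even with two masks per click. We show that assembly becomes possible once the IoU target is lowered slightly, and we determine its cost. Specifically, (1) we give a black-box algorithm that transfers any per-click guarantee to whole-image segmentations without further labels (Section 2.2); (2) we prove matching upper and lower bounds on the coverage lost, with a transition at exactly $\theta=2\tau-1$ (Sections 2.3 and 3.2); and (3) we show, under Unique Games hardness, that our algorithm has the best rate possible in polynomial time (Section 3.3).

### 1.1 Related Work

**Conformal prediction for segmentation.** The closest work is Lu et al. (2026), whose output is our input. Conformal risk control for non-monotone losses (Angelopoulos, 2026; Aldirawi et al., 2026) calibrates the parameters of a given predictor. Viti et al. (2025) build image-level sets for semantic segmentation. These works do not compare per-click lists with lists of segmentations.

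**Multiple segmentations.** Malisiewicz and Efros (2007) evaluate a collection of segmentations by the best segment it offers for each object, and we use the same criterion. Ion et al. (2011) compose overlapping proposals into several tilings by searching for cliques of compatible masks. Kirillov et al. (2019) resolve overlaps by painting masks in order of confidence. To our knowledge, no earlier work gives a coverage guarantee for such a composition that is independent of the number of objects, or a corresponding lower bound.

**Techniques.** Our algorithm is a weighted form of the dead leaves model (Matheron, 1968) and is related to random pivoting in clustering (Ailon et al., 2008). Families of sets with large disjoint subsets are called sparse in harmonic analysis; see Rey (2022). Our hardness proof adapts the partition systems of Feige (1998).

## 2 METHOD

### 2.1 Setting

- An image has a finite pixel set $\Omega$. A *mask* is a nonempty subset of $\Omega$, and $\mathrm{IoU}(A,B)=|A\cap B|/|A\cup B|$.
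- A *segmentation* is a family of disjoint masks, called *segments*. The ground truth is a segmentation $\Pi$, whose members are *objects*.
- A *list system* $C$ assigns a set of masks $C(z)$ to each pixel $z$. Its total size is $\|C\|=\sum_z|C(z)|$.
- A pixel $z$ of an object $Y$ is *covered* if $\mathrm{IoU}(A,Y)\ge\tau$ for some $A\in C(z)$. The number of covered pixels is $\mathrm{cov}_\tau(C,\Pi)$.
- An *ensemble* $\mathcal P=(P_1,\dots,P_m)$ is a tuple of segmentations. It *matches* $Y$ if a segment of some $P_j$ has IoU at least $\theta$ with $Y$. The number of pixels in matched objects is $\mathrm{cov}_\theta(\mathcal P,\Pi)$.

An *assembly rule* maps $C$ to a random ensemble without seeing $\Pi$. The worst-case loss of the best rule is

$$
\Delta_m(s,\tau,\theta)=\sup_{\Omega,\;C:\ |C(z)|\le s}\ \ \min_{\text{law of }\mathcal P}\ \ \max_\Pi\ \frac{\mathrm{cov}_\tau(C,\Pi)-\mathbb E\,\mathrm{cov}_\theta(\mathcal P,\Pi)}{|\Omega|}.
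$$

We write $\varepsilon=\tau-\theta$. Since $1-\mathrm{IoU}$ is a metric (Levandowsky and Winter, 1971),

$$
\mathrm{IoU}(A,B)\ge \mathrm{IoU}(A,Y)+\mathrm{IoU}(Y,B)-1. \tag{1}
$$

### 2.2 Assembly by Random Painting

A large object is proposed by many clicks. Algorithm 1 offsets this by giving each proposal a rate inversely proportional to its area.

> **Algorithm 1: Random painting**
>
> **Input:** list system $C$, ensemble size $m$. **Output:** $(P_1,\dots,P_m)$.
>
> Independently for $j=1,\dots,m$:
> 1. Give each pair $(z,A)$ with $A\in C(z)$ an independent exponential arrival time of rate $1/|A|$.
> 2. Start with every pixel unpainted, and process the pairs in order of arrival.
> 3. When $(z,A)$ arrives, add the unpainted part of $A$ to $P_j$ if it is nonempty, and paint it.

Each segmentation takes one sort and one pass over the masks. The algorithm uses neither $\tau$ nor $\theta$.

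**Theorem 2.1.** *For every $C$, every $\Pi$, all $0<\theta<\tau\le1$ and all $m\ge2$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{cov}_\theta(\mathcal P,\Pi)\ \ge\ \mathrm{cov}_\tau(C,\Pi)-\frac{\|C\|}{m\,\tau(\tau-\theta)}.
$$

**Conformal guarantee.** Suppose, as in the experiments of Lu et al., that a click is a uniform pixel of a random image, conditioned on landing in an object. Let images have a common size, and let $\pi$ be the probability of the conditioning event.

**Corollary 2.2.** *Suppose the test click is covered with probability at least $1-\alpha$. Run Algorithm 1 on the test image with*

$$
m\ge\max\Big\{2,\ \frac{\|C\|}{\delta\,\pi|\Omega|\,\tau(\tau-\theta)}\Big\}.
$$

*Then the ensemble matches the clicked object with probability at least $1-\alpha-\delta$.*

In particular, the finite-sample guarantee of Lu et al. transfers to ensembles without recalibration.

### 2.3 A Better Rate When $\theta\le2\tau-1$

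The factor $1/(\tau-\theta)$ disappears once the error $1-\mathrm{IoU}$ is allowed to double.

**Theorem 2.3.** *Let $0<\theta\le2\tau-1$. For every $C$ and $m\ge1$, there is a random ensemble such that, for every $\Pi$,*

$$
\mathbb E\,\mathrm{cov}_\theta(\mathcal P,\Pi)\ \ge\ \mathrm{cov}_\tau(C,\Pi)-\frac{\|C\|}{e\,m}.
$$

This ensemble comes from a minimax argument, which gives no efficient algorithm. For example, take three masks per click, $\tau=0.8$ and $\theta=0.6$. To lose at most 5% of the pixels, Theorem 2.3 needs 23 segmentations and Theorem 2.1 needs 375. The results of this section are proved in Appendix A.

## 3 LOWER BOUNDS

The bounds in Sections 3.1 and 3.2 use one image with a random ground truth, and they hold for every fixed ensemble. They therefore apply to any model that outputs $m$ segmentations, even one that knows the data distribution.

### 3.1 The IoU Target Must Be Lowered

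**Proposition 3.1.** *For $1/2<\theta\le\tau<1$, $s\ge2$ and $m\ge1$,*

$$
\Delta_m(s,\tau,\theta)\ \ge\ 1-\frac{2m(\tau-\theta)}{(1-\tau)(1-\theta)}.
$$

At $\theta=\tau$, two masks per click can thus cover every click while any $m$ segmentations match almost nothing. The proof is in Appendix B.

### 3.2 Optimal Rates

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $1/2\le\theta<\tau<1$ and $s\ge2$. For all $m\ge m_0(s,\tau,\theta)$,*

$$
c_0\,\frac sm\ \le\ \Delta_m(s,\tau,\theta)\ \le\ \frac{s}{e\,m}\qquad\text{if }\theta\le2\tau-1,
$$

$$
c_0\,\frac{s}{m(\tau-\theta)}\ \le\ \Delta_m(s,\tau,\theta)\ \le\ \frac{2s}{m(\tau-\theta)}\qquad\text{if }\theta>2\tau-1.
$$

The two rates do not meet at the boundary. For large $m$, the quantity $m\Delta_m/s$ is at most $1/e$ at $\theta=2\tau-1$. At every larger $\theta$ it is at least $c_0/(1-\tau)$. The jump is therefore unbounded as $\tau\to1$.

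**Why the transition occurs.** An independent draw of the ground truth is itself a segmentation. If one of its objects and a true object are both within distance $1-\tau$ of a listed mask, they are within $2(1-\tau)$ of each other. To do better in our construction, a segment must keep part of every region that the truth might omit. These regions are shared among many candidate masks, and few such segments fit in one segmentation. The proof is in Appendices C and D.

### 3.3 Polynomial-Time Rules

A *linear unique game* is a biregular bipartite multigraph with a shift $\xi_e\in\mathbb Z_R$ on each edge. A labeling $\phi$ of the vertices by $\mathbb Z_R$ satisfies $e=(u,v)$ if $\phi(v)=\phi(u)+\xi_e$.

**Assumption 1.** For every $\eta>0$, there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a $1-\eta$ fraction of the edges from games where none satisfies more than an $\eta$ fraction.

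Up to the usual regularization of the graph, this is the form of the Unique Games Conjecture that Khot et al. (2007) proved equivalent to the original. A proof of the conjecture has been announced (OpenAI, 2026). Only the next theorem uses it.

**Theorem 3.3.** *Suppose Assumption 1 holds and $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $c_1>0$ with the following property. Fix $1/2\le\theta<\tau<1$, $s\ge2$ and $m\ge m_1(s,\tau,\theta)$. Every randomized polynomial-time assembly rule has worst-case loss, as a fraction of $|\Omega|$, at least*

$$
c_1\,\frac{s}{m(\tau-\theta)}.
$$

Algorithm 1 therefore has the optimal polynomial-time rate on both sides of the transition. The proof is in Appendix E.

## 4 DISCUSSION

Per-click conformal sets can be converted into whole-image segmentations at a cost that depends only on the list size and the tolerances. The cost cannot be avoided, so a promptable model can express uncertainty more compactly than any ensemble of segmentations.

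The results have limitations. First, the constants $c_0$ and $c_1$ from our proofs are very small, so the bounds exhibit an actual jump only for $\tau$ close to 1. Second, the lower bounds use masks with no geometric regularity, and we have not measured the loss on real images. Third, a segment that matches the clicked object need not contain the clicked pixel. The proof of Theorem 2.3 also gives this stronger property, but we do not know its optimal rate when $\theta>2\tau-1$.

# Supplementary Material

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 2.1

Fix an object $Y$ with $g>0$ covered pixels. Call a pair $(z,A)$ *good* if $z\in Y$ and $\mathrm{IoU}(A,Y)\ge\tau$. Put

$$
r=\sum_{(z,A)\text{ good}}\frac1{|A|},\qquad \ell(Y)=\sum_{(z,A)}\frac{|A\cap Y|}{|A|}.
$$

A good pair has $|A|\le|Y|/\tau$, so $r\ge\tau g/|Y|$. Objects are disjoint, so $\sum_Y\ell(Y)\le\|C\|$.

Consider one segmentation. The first good pair $(z,A)$ arrives at a time $T\sim\mathrm{Exp}(r)$, independent of the arrival times of the pairs that are not good. Suppose at most $\varepsilon|Y|$ pixels of $Y$ are painted before $T$. Then the resulting segment $B\subseteq A$ satisfies

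$$
\mathrm{IoU}(B,Y)\ge\frac{|A\cap Y|-\varepsilon|Y|}{|A\cup Y|}\ge\theta.
$$

The pairs that are not good and arrive by time $t$ contain at most $t\ell(Y)$ pixels of $Y$ in expectation. By Markov's inequality, the segmentation fails to match $Y$ with probability at most

$$
\mathbb E\min\Big\{1,\frac{T\ell(Y)}{\varepsilon|Y|}\Big\}=\frac{1-e^{-u}}u\le\frac1{1+u/2},\qquad u=\frac{r\varepsilon|Y|}{\ell(Y)}.
$$

The inequality is equivalent to $\tanh(u/2)\le u/2$.

Let $v=\tau\varepsilon g/(2\ell(Y))\le u/2$. For $m\ge2$ we have $(1+v)^m\ge(1+mv/2)^2\ge2mv$. Since $g\le|Y|$,

$$
g-|Y|\,\mathbb P(Y\text{ is matched})\le g(1+v)^{-m}\le\frac{\ell(Y)}{m\tau\varepsilon}.
$$

Summing over objects proves the theorem. ∎

### A.2 Proof of Corollary 2.2

The two probabilities in the statement are $\mathbb E\,\mathrm{cov}_\tau(C,\Pi)/(\pi|\Omega|)$ and $\mathbb E\,\mathrm{cov}_\theta(\mathcal P,\Pi)/(\pi|\Omega|)$. Conditionally on $C$ and $\Pi$, Theorem 2.1 bounds the expected loss by $\delta\pi|\Omega|$. ∎

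### A.3 Proof of Theorem 2.3

There are finitely many segmentations of $\Omega$. By the minimax theorem, it suffices to attain the bound on average over $\Pi\sim\mu$, for each distribution $\mu$. Draw $P_1,\dots,P_m$ from $\mu$, independently of one another and of $\Pi$.

For $A\in C(z)$, let $E_{z,A}$ be the set of segmentations having a segment that contains $z$ and has IoU at least $\tau$ with $A$. Let $p_{z,A}=\mu(E_{z,A})$.

If $z$ is covered, then $\Pi\in E_{z,A}$ for some $A\in C(z)$. If some $P_j$ also lies in $E_{z,A}$, then (1) shows that the object containing $z$ is matched. The expected loss is therefore at most

$$
\sum_{(z,A)}p_{z,A}(1-p_{z,A})^m\le\|C\|\max_{p\ge0} pe^{-mp}=\frac{\|C\|}{em}.\qquad∎
$$

## B Proof of Proposition 3.1

From here on, $|\cdot|$ and $\mathrm{cov}$ measure area, and all pixels have the same area $h$. Subdividing pixels lets us realize any rational areas and make $h$ small. If $N$ is a uniformly random subset of a fixed set, of prescribed area, and $B$ is fixed, the hypergeometric variance formula gives

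$$
\mathrm{Var}\,|B\cap N|\le h|N|. \tag{2}
$$

**Construction.** Fix a rational $\tau'\in[\tau,1)$, a number $\theta'\in(1/2,\theta)$ and an integer $n\ge2$. Put $\gamma=1-\tau'$. The image consists of a private region of area $1-2\gamma$ for each $v\in[n]$, and a block of area $2\gamma/(n-1)$ for each pair $\{v,w\}$. Let $A_v$ be the private region of $v$ together with its $n-1$ blocks, so $|A_v|=1$. Each pixel lists the one or two masks $A_v$ that contain it.

Independently split each block $\{v,w\}$ into two uniformly random halves, one for $v$ and one for $w$. The object $Y_v$ consists of the private region of $v$ and its halves. These objects partition the image and satisfy $\mathrm{IoU}(A_v,Y_v)=|Y_v|=\tau'$. Every pixel is thus covered.

**Bound.** Fix an ensemble. Say that a segment $B$ *fits* $v$ if $\mathbb E|B\cap Y_v|\ge\theta'\,\mathbb E|B\cup Y_v|$. At most $2mn$ segments are large enough to match an object. By (2) and Chebyshev's inequality, with probability $1-o(1)$ as $h\to0$, every segment that matches some $Y_v$ fits $v$. This holds uniformly over ensembles.

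If $B$ fits $v$, then $\mathbb E|B\cap Y_v|>|B|/2$, so $B$ fits no other index. Let $a$ be the area that $B$ omits from the blocks of $v$. Then

$$
\theta'\le\frac{\tau'-a/2}{1-a/2},\qquad\text{so}\qquad a\le a_*:=\frac{2(\tau'-\theta')}{1-\theta'}.
$$

Suppose the segments of one segmentation fit $k$ indices. Each pixel in a block joining two of these indices is omitted by at least one of their two segments. Hence $ka_*\ge\binom k2\,2\gamma/(n-1)$, which gives $k/n\le1/n+a_*/\gamma$.

The expected matched fraction of the image is therefore at most $m/n+ma_*/\gamma+o(1)$. Let $h\to0$, then $n\to\infty$, and finally $(\tau',\theta')\to(\tau,\theta)$. ∎

## C Helpful Lemmas

The remaining lower bounds share one construction. A *layout* has integer parameters $n,R,L$, with $L$ divisible by $s-1$. It consists of the following.

- There is a *pool* $H$ of area $3n/4$ and an index set $V$ with $Rn$ elements.
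- Each *candidate* $c=(i,v)\in[L]\times V$ has a *body* $A_c\subseteq H$ of area $3/4$. We call $i$ its *copy*.
- The copies are divided into groups of $s-1$. For each group and each $v$ there is a separate region of area $1/4$ outside $H$. It is the common *tag* $T_c$ of the candidates $(i,v)$ with $i$ in that group.

The mask $M_c=A_c\cup T_c$ has area 1.

A *scene* on a layout has parameters $D$ and $\tau_0$. It specifies *cores* $K_{c,d}$ for $d\in[D]$, of area $\tau_0$, with $T_c\subseteq K_{c,d}\subseteq M_c$. It also specifies a random family $\mathcal F$ of between $n/2$ and $n$ disjoint cores, which contains each core with probability at most $1/(LRD)$.

Given $\theta_0>0$, a segment *serves* a core if its restriction to the pool and tags has IoU at least $\theta_0$ with that core. We require that $\tau_0$ be rational and that

$$
\tau<\tau_0\le1,\qquad \frac1\theta-\frac1\tau<\frac1{\theta_0}-\frac1{\tau_0}. \tag{3}
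$$

**Lemma C.1.** *Fix $1/2\le\theta<\tau$, $s\ge2$, $q>0$, $R$, and $\tau_0,\theta_0$ satisfying (3). Let $m$ be sufficiently large in terms of these, and put*

$$
L=(s-1)\left\lceil \frac{64mq}{(s-1)R}\right\rceil.
$$

*Any layout with these $R$ and $L$ extends, in time polynomial in its size, to an image of area at most $34mqn/s$ and a list system $C$ with at most $s$ masks per pixel, with the following property. For every scene there is a random $\Pi$ such that every fixed ensemble $\mathcal P$ of $m$ segmentations satisfies*

$$
\mathbb E\big[\mathrm{cov}_\tau(C,\Pi)-\mathrm{cov}_\theta(\mathcal P,\Pi)\big]\ge
\begin{cases}n/16&\text{if }\mathcal P\text{ serves at most }mqnD\text{ cores},\\-2n&\text{always}.\end{cases}
$$

*In particular, if no segmentation serves more than $qnD$ cores, however finely the pixels are subdivided, then $\Delta_m(s,\tau,\theta)\ge s/(544mq)$.*

*Proof.* By (3), we can choose $w'$ and a rational $w$ with

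$$
\max\{0,\ 1/\theta-1/\theta_0\}\le w'<w\le1/\tau-1/\tau_0.
$$

Put $\nu=w\tau_0\le1$ and $\zeta=\theta\tau_0(w-w')\le1$. Add a region $Z$ of area $\lceil8/\zeta\rceil n$. For large $m$,

$$
|\Omega|\le n\Big(\frac{16mq}{s-1}+\frac R4+\frac34+\lceil8/\zeta\rceil\Big)\le\frac{17mqn}{s-1}\le\frac{34mqn}s.
$$

Every pixel lists its own singleton. A tag pixel also lists the $s-1$ masks $M_c$ containing it.

To draw $\Pi$, first draw $\mathcal F$. Give its cores $K$ uniformly random disjoint subsets $N_K\subseteq Z$, each of area $\nu$. The *large objects* are the sets $K\cup N_K$, whose areas lie in $[1/2,2]$. Every remaining pixel is a singleton object.

If $K$ is a core of $c$, then $\mathrm{IoU}(M_c,K\cup N_K)=\tau_0/(1+\nu)\ge\tau$. Thus $C$ covers all singleton objects and the tags of all large objects. These tags have total area at least $n/8$. The large objects have total area at most $2n$, which proves the bound $-2n$.

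Now fix $\mathcal P$. Only segments with area in $[1/4,4]$ can match a large object, and there are at most $4m|\Omega|$ of them. Each has $\mathbb E|B\cap N_K|\le\zeta/2$. By (2) and a union bound, all these intersections have area at most $\zeta$, except with probability $16mn|\Omega|h/\zeta^2$. A polynomial subdivision makes this probability at most $1/64$.

Suppose $B$ matches $K\cup N_K$ and $|B\cap N_K|\le\zeta$. Put $a=|B\cap K|\le\tau_0$ and $b=|(B\setminus Z)\cup K|$. Then $\theta(b+\nu)\le a+\zeta$, so

$$
b\le a/\theta-w'\tau_0\le a(1/\theta-w')\le a/\theta_0.
$$

Hence $B$ serves $K$.

If $\mathcal P$ serves at most $mqnD$ cores, the expected number of matched large objects is therefore at most $mqn/(LR)+n/64\le n/32$. Their expected area is at most $n/16$. The expected loss is at least $n/8-n/16=n/16$. ∎

**Lemma C.2.** *Suppose that distinct candidates with a common tag share at most half of a body. Then a segment has IoU at least $0.9$ with at most one $M_c$. A segmentation has at most $2n$ segments with this property.*

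*Proof.* Masks of distinct candidates intersect in area at most $3/4$, so their IoU is at most $3/5$. The first claim follows from (1). Each segment in question contains area at least $0.9-1/4>3/8$ of the pool, which gives the second. ∎

## D Proof of Theorem 3.2

The upper bounds are Theorems 2.1 and 2.3.

### D.1 A Lower Bound of Order $s/m$ at All Thresholds

Take $n=16$, $R=D=1$, $\tau_0=1$ and $\theta_0=1/2$, so that (3) holds. Let $H=[16]^L$ with uniform probability $\mu$, and let $A_{(i,v)}=\{x:x_i=v\}$. The cores are the masks $M_c$. The family $\mathcal F$ consists of the 16 masks of a uniformly random copy.

A segment $B$ of the layout that serves $M_c$ has $|B|\le2$ and $|B\cap A_c|\ge1/4$. The pool has area 12, so

$$
\mu(B\cap A_c)-\mu(B\cap H)\,\mu(A_c)\ge\frac1{48}-\frac1{96}=\frac1{96}.
$$

For fixed $v$, the indicators of the sets $A_{(i,v)}$ are independent and have variance at most $1/16$. By Bessel's inequality, $B$ serves at most $(96^2/16)\,\mu(B\cap H)=576\,\mu(B\cap H)$ of the corresponding cores.

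Summing over disjoint segments and over $v$ shows that a segmentation serves at most $576n$ cores. Lemma C.1 with $q=576$ gives the claimed order. This also proves the second lower bound of the theorem when $\varepsilon>10^{-3}$.

### D.2 The Case $\theta>2\tau-1$ and $\varepsilon\le10^{-3}$

**Parameters.** Let $g=1/\theta-1/\tau\le4\varepsilon$, and define

$$
\psi(t)=\frac1{2t-1}-\frac1t=\frac{1-t}{t(2t-1)}.
$$

This function is strictly decreasing on $(1/2,1]$ and satisfies $\psi(t)\ge1-t$. Since $\theta>2\tau-1$, we have $\psi(\tau)>g$. Thus $\psi(t_*)=g$ for some $t_*\in(\tau,1)$ with $1-t_*\le4\varepsilon$.

Choose a rational $\tau_0\in(\tau,t_*)$ with $\gamma:=1-\tau_0\le5\varepsilon\le1/200$. Since $\psi(\tau_0)>g$, some $\theta_0\in(2\tau_0-1,\tau_0)$ satisfies (3). Then

$$
\varepsilon_0:=\tau_0-\theta_0<\gamma.
$$

**Layout.** Let $D=\lfloor3/(4\gamma)\rfloor$, and let $n$ be large in terms of $\gamma$ and $\varepsilon_0$. Put $V=\mathbb Z_n^D$, so that $R=n^{D-1}$.

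Take a finite set $U$ with disjoint subsets $U_1,\dots,U_D$, each containing a $4\gamma/3$ fraction of $U$. Call coordinate $d$ *active* at $u$ if $u\notin U_d$. The pool consists of equal cells $(u,\sigma)$, where $u\in U$ and $\sigma=(\sigma_{i,d})_{i\in[L],\,d\in[D]}$ is a tuple of permutations of $\mathbb Z_n$. Define

$$
A_{(i,v)}=\Big\{(u,\sigma):\sum_{d\text{ active at }u}\sigma_{i,d}(v_d)=0\Big\}.
$$

Each body is a $1/n$ fraction of the pool. Bodies from different copies share a $1/n$ fraction of their area, so Lemma C.2 applies.

**Scene.** Let the *slice* $A_{c,d}$ be the part of $A_c$ with $u\in U_d$. It has area $\gamma$. Set $K_{c,d}=M_c\setminus A_{c,d}$.

Fix a copy and an axis-parallel line of $V$ in direction $d$. The $n$ candidates on this line have *identical* $d$-th slices. Their cores $K_{c,d}$ are *disjoint*, because when $d$ is active the defining sum takes each value once along the line. Let $\mathcal F$ consist of these cores for a uniformly random copy, direction and line. Each core appears with probability $1/(LRD)$.

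Now fix a segmentation of the layout. By (1), a segment serving a core of $c$ has IoU at least $0.9$ with $M_c$. By Lemma C.2, at most $2n$ segments serve any core, and each serves cores of only one candidate. Call a candidate *flexible* if a single segment serves at least four of its cores.

**Each line has few flexible candidates.** Suppose $B$ serves four cores of $c$. Put $a=|M_c\setminus B|$ and $x_d=|A_{c,d}\setminus B|$, so that $\sum_dx_d\le a$. For each served $d$,

$$
\theta_0\le\frac{\tau_0-a+x_d}{1-x_d},\qquad\text{so}\qquad a\le\varepsilon_0+2x_d. \tag{4}
$$

Some served $d$ has $x_d\le a/4$. Hence

$$
a\le2\varepsilon_0. \tag{5}
$$

For any $j\in[D]$, choose two served indices $d,d'\ne j$ and average (4) over them. This gives

$$
x_j+x_d+x_{d'}\le a\le\varepsilon_0+x_d+x_{d'},
$$

so $x_j\le\varepsilon_0$. Thus $B$ contains area at least $\gamma-\varepsilon_0>0$ of every slice of $c$. Candidates on an axis-parallel line share a slice, and their segments are disjoint. Each such line therefore has at most $\beta=\gamma/(\gamma-\varepsilon_0)$ flexible candidates.

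**There are few flexible candidates overall.** Suppose there is a set $S$ of $k=\lceil25\gamma n\rceil$ flexible candidates, and put $\lambda=k/n$. Let $F$ be the fraction of the pool in the union of their bodies. By (5) and disjointness of the segments,

$$
F\ge\lambda(1-8\varepsilon_0/3)\ge\lambda(1-3\gamma). \tag{6}
$$

To bound $F$ from above, fix $u$ and regard the bodies as events determined by a uniform $\sigma$. Each has probability $1/n$. Two candidates from the same copy are *equivalent* if they agree in all active coordinates, in which case their events coincide. They are *adjacent* if they differ in exactly one active coordinate. We need two estimates.

*Two candidates that are neither equivalent nor adjacent have joint probability at least $1/(2n^2)$.* For different copies this follows from independence. Otherwise, the difference of their defining sums is a sum of at least two independent uniform nonzero residues. It vanishes with probability at least $(1-\frac1{n-1})\frac1{n-1}\ge\frac1{2n}$. Given that it vanishes, the common value is uniform, since adding a constant to one active permutation shifts both sums.

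*Three pairwise inequivalent candidates have joint probability at most $2/n^3$.* Among any two or three such candidates, one has a term $\sigma_{i,d}(v_d)$ that occurs in no other candidate's sum. Given all the other terms, it is uniform on at least $n-1$ or $n-2$ values, respectively. The joint probability is therefore at most $1/(n(n-1)(n-2))\le2/n^3$.

Let $a_u$ be the number of adjacent pairs in $S$. Apply the third Bonferroni inequality to one representative of each equivalence class. The function $x/n-\binom x2/(2n^2)$ is increasing on $[0,n]$, so we may replace the number of classes by $k$. The union thus has conditional probability at most

$$
\lambda-\frac{\binom k2-a_u}{2n^2}+\frac{\lambda^3}3.
$$

At most $kD\beta$ pairs in $S$ lie on a common axis-parallel line. Any other pair is adjacent only if it differs in exactly two coordinates and one of them is inactive. This occurs for a fraction $8\gamma/3\le1/75$ of the values of $u$. Averaging over $u$ gives

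$$
F\le\lambda-\frac{74}{300}\lambda^2+\frac{\lambda^3}3+O(1/n),
$$

where the implied constant depends only on $\gamma$ and $\varepsilon_0$.

As $n\to\infty$, we have $\lambda\to25\gamma\le1/8$. At this limit the right side is at most $\lambda(1-\lambda/5)=\lambda(1-5\gamma)$. This contradicts (6) for large $n$, whatever the value of $L$.

**Conclusion.** There are fewer than $25\gamma n$ flexible candidates. Since $D\ge2/(3\gamma)$, the segmentation serves at most

$$
25\gamma nD+3\cdot2n\le34\gamma nD\le170\,\varepsilon\, nD
$$

cores. Lemma C.1 with $q=170\varepsilon$ completes the proof. ∎

## E Proof of Theorem 3.3

By Appendix D.1, we may assume $\varepsilon\le10^{-3}$.

**Parameters.** Choose a rational $\tau_0\in(\tau,1)$ with $\gamma:=1-\tau_0\le\varepsilon$, and put $\theta_0=\tau_0-5\varepsilon$. Then (3) holds, because $1/\theta-1/\tau\le4\varepsilon$.

Fix a rational $\rho\in[7\varepsilon,7.5\varepsilon]$. A segment *tracks* a candidate $c$ if its restriction to the layout has IoU at least $1-\rho$ with $M_c$. By (1), serving a core of $c$ implies tracking $c$.

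Choose an integer $t\ge1+1/\varepsilon$, and then $\eta>0$ with $2t\eta\le4\gamma/3$ and $2t^4\eta\le\varepsilon^2$. Take $R$ from Assumption 1, and put $q=30\varepsilon$ and $D=1$. Fix $m$ and $L$ as in Lemma C.1. None of these constants depends on the game.

**Layout.** Given a game whose right side $W$ has $N$ vertices, put $n=tN$ and $V=[t]\times W\times\mathbb Z_R$. The pool consists of equal cells $(u,e_1,\dots,e_t,x)$. Here $u$ is a left vertex, each $e_j$ is an edge at $u$, and $x$ is a function from $[L]\times\mathbb Z_R$ to $[t]$. Define

$$
A_{(i,j,v,a)}=\{e_j\text{ ends at }v\ \text{ and }\ x(i,a-\xi_{e_j})=j\}.
$$

By biregularity, each body is a $1/n$ fraction of the pool. Distinct candidates with a common tag share a $1/t$ fraction of their bodies, so Lemma C.2 applies. The layout has polynomial size.

**Satisfiable games admit a scene.** Suppose $\phi$ satisfies a $1-\eta$ fraction of the edges. Call a cell *bad* if one of its $t$ edges is violated. For a copy $i$ and a shift $b\in\mathbb Z_R$, consider the $n$ candidates $(i,j,v,\phi(v)+b)$. A cell that is not bad lies in exactly one of their bodies, the one with $j=x(i,\phi(u)+b)$ and $v$ the endpoint of $e_j$.

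The fraction of a body lying in bad cells depends only on $(j,v)$, and its average is at most $t\eta$. By Markov's inequality, for at least half of the pairs $(j,v)$ the bad part has area at most $\gamma$. Call these pairs *retained*.

Form each core by deleting area exactly $\gamma$ from the body, including the whole bad part for retained pairs. Let $\mathcal F$ consist of the cores of the candidates above with $(j,v)$ retained, for uniformly random $(i,b)$. These cores are disjoint, and each appears with probability at most $1/(LR)$. This is a scene.

**In unsatisfiable games, a segmentation tracks fewer than $qn$ candidates.** Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and one segmentation tracks a set $S$ of $\lceil qn\rceil$ candidates. Write this number as $\lambda n$, so $30\varepsilon\le\lambda\le31\varepsilon$.

By Lemma C.2, distinct candidates have disjoint tracking segments. Each contains at least a fraction $1-4\rho/3\ge1-10\varepsilon$ of its body. Hence the bodies of $S$ cover a fraction

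$$
F\ge\lambda(1-10\varepsilon) \tag{7}
$$

of the pool. All bodies with a given $(j,v)$ lie in a region with the area of $t$ bodies, so $S$ contains at most $2t$ of them. For each $j$, the labels $a$ used by $S$ can therefore be split into $2t$ partial labelings of $W$.

Draw $(u,e_1,\dots,e_t)$ uniformly. Call $(i,j,v,a)\in S$ *present* if $e_j$ ends at $v$. The number $X$ of present candidates has mean $\lambda t$. A *collision* occurs if two present candidates with different $j$ have the same value of $a-\xi_{e_j}$.

Fix two of the partial labelings, with different $j$, and call the first $\chi$. Given $u$, their edges are independent. They thus collide with probability at most

$$
\mathbb E_u\max_{b}\ \mathbb P_{e=(u,v)}\big(\chi(v)-\xi_e=b\big)\le\eta,
$$

since the maximizing values of $b$ define a labeling of the left side. The total probability of a collision is at most $2t^4\eta\le\varepsilon^2$.

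When there is no collision, the present candidates inspect distinct entries of $x$. Their union then has conditional probability $1-(1-1/t)^X$. By concavity and the choice of $t$,

$$
F\le1-(1-1/t)^{\lambda t}+\varepsilon^2\le1-e^{-\lambda(1+\varepsilon)}+\varepsilon^2\le\lambda(1+\varepsilon-0.49\lambda)+\varepsilon^2\le\lambda(1-12\varepsilon).
$$

This contradicts (7).

**Reduction.** Suppose a polynomial-time rule has expected loss at most $s|\Omega|/(1088mq)$ for every $C$ and $\Pi$. Given a game, build the list system of Lemma C.1, which depends only on the layout. On this input the rule's expected loss is at most $n/32$. Run the rule, and accept if its ensemble tracks more than $mqn$ candidates.

An unsatisfiable game is never accepted. For a satisfiable game, let $p$ be the probability that the ensemble serves more than $mqn$ cores, an event that implies acceptance. Lemma C.1 gives

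$$
(1-p)\frac n{16}-2pn\le\frac n{32},
$$

so $p\ge1/66$. Repeating the test places an NP-hard problem in RP, a contradiction. Since $q=30\varepsilon$, the theorem follows. ∎
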